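# MAXIMAL POINTS UNDER EVERY ORDERING CONE: A JAMES THEOREM FOR VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonempty weakly compact set has a maximal point with respect to every closed convex pointed cone. We prove the converse for weakly closed subsets of separable Banach spaces. In an arbitrary Banach space, a weakly closed set is weakly compact if and only if it has the domination property for every such cone. The first converse fails without separability. Indeed, every nonreflexive Banach space containing a nonseparable weakly compact set contains a closed bounded convex set that is not weakly compact, yet has a strictly maximal point for every such cone. Finally, we determine the closed convex sets in which, whatever the cone, each point is dominated by a strictly maximal point. They are the compact ones and, in reflexive spaces, the bounded convex bodies with the Kadec–Klee property.

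**Key words.** vector optimization, maximal point, strict maximality, James's theorem, weak compactness, domination property

**AMS subject classifications.** 90C29, 46B10, 46B26, 46N10

## 1. Introduction

The basic existence theorem of vector optimization says that a nonempty weakly compact set has maximal points for every closed convex pointed cone (Borwein [3]). For scalar problems the corresponding hypothesis is necessary: by James's theorem [10], a weakly closed set on which every continuous linear functional attains its supremum is weakly compact. In their study of the strictly maximal points of Bednarczuk and Song [2], Casini and Miglierina [6, sections 5 and 6] proposed to keep the set fixed and let the ordering cone vary. They showed that a supporting functional which fails to strongly expose a point yields a cone for which that point is maximal or weakly maximal, but not strictly maximal. Their viewpoint raises two questions. Which sets have maximal points for every order? Which convex sets are dominated by their strictly maximal points for every order?

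Our first aim is to prove a converse of the existence theorem. Let $A$ be a subset of a separable Banach space that is not relatively weakly compact. We construct a closed convex pointed cone, with nonempty interior, for which $A$ has not even a weakly maximal point (Theorem 4.3). Neither convexity nor boundedness of $A$ is required, and it suffices that countably many functionals separate the points of the closed span of $A$. Thus a separable Banach space is reflexive exactly when its unit ball has a maximal point for every closed convex pointed cone. In every Banach space, we obtain that the domination property for all such cones characterizes the weakly compact sets among the weakly closed ones (Theorem 4.4).

James's theorem provides only a half-space $\{g\ge0\}$ without maximal points. The obvious way of making it pointed does not work, since a nonempty closed bounded set always has maximal points for the cones $\{g\ge\varepsilon\|\cdot\|\}$ (see [13], and [7, Proposition 3.5] for strict maximality in convex sets). We show that the norm can be replaced by any compact seminorm. The tool is a version of James's theorem in which one functional prevents attainment for a whole compact family of nonlinear perturbations.

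Its proof builds on the arguments of Pryce [14] and Simons [15]. Versions of James's theorem for a single perturbation are surveyed in [5], and one-sided versions are proved in [4, 12]. Delbaen and Orihuela [8] treat finitely many sets simultaneously in weakly sequentially complete spaces. These results do not produce a pointed order without maximal points, and we know of no earlier converse of the existence theorem of this kind.

Our second aim is to show that, unlike James's theorem, this converse depends on the size of the space. Every nonreflexive Banach space containing a nonseparable weakly compact set contains a closed bounded convex set that is not weakly compact and has a strictly maximal point for every closed convex pointed cone (Theorem 5.2). The construction uses a colouring of Todorčević [16] and no additional set-theoretic axiom. It settles the problem for all weakly compactly generated spaces. We then answer the second question for closed convex sets in an arbitrary Banach space (Theorem 6.4).

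Section 2 fixes the terminology. Section 3 contains the nonattainment theorem, which is applied to maximal points in section 4. The nonseparable construction occupies section 5, and section 6 deals with strict maximality under all orders.

## 2. Notation and preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. An *ordering cone* is a closed convex cone $K\subset X$ with $K\cap(-K)=\{0\}$. Its dual cone is
$$K^*=\{f\in X^*: f\ge0\text{ on }K\}.$$
The cone $K^*$ separates the points of $X$: if all its elements vanish at $x$, then $\pm x\in K$ by the separation theorem.

**Definition 2.1.** Let $K$ be an ordering cone and let $x\in A\subset X$.

- The point $x$ is *maximal* if $A\cap(x+K)=\{x\}$.
- When $\operatorname{int}K\neq\emptyset$, it is *weakly maximal* if $A\cap(x+\operatorname{int}K)=\emptyset$.
- It is *strictly maximal* if $x_n\to x$ whenever $x_n\in A$ and $d(x_n-x,K)\to0$.

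The sets of such points are denoted by $\operatorname{Max}(A,K)$, $\operatorname{WMax}(A,K)$, and $\operatorname{StMax}(A,K)$. The set $A$ has the *domination property* for $K$ if $A\subset\operatorname{Max}(A,K)-K$.

This is the sequential form of the definition of strict maximality in [2, 6]. Strictly maximal points are maximal, and maximal points are weakly maximal when $\operatorname{int}K\ne\emptyset$.

**Proposition 2.2** (see [3]). *A weakly compact set $A$ has the domination property for every ordering cone $K$.*

*Proof.* The sections $A\cap(y+K)$, $y\in A$, are nonempty and weakly compact. Along a chain they are nested, and any point of their intersection is an upper bound of the chain. Apply Zorn's lemma to $A\cap(x+K)$ for $x\in A$. □

We call $A$ *countably separated* if some sequence in $X^*$ separates the points of the closed linear span of $A$. This holds if $A$ is separable. It holds for every $A$ if $X^*$ is weak* separable, as for $X=\ell^\infty$ or $X=L^\infty[0,1]$.

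A continuous seminorm $\rho$ on $X$ is *compact* if $B_X$ is totally bounded for $\rho$. Examples are $\max_{f\in Q}|f(x)|$, for a nonempty norm compact set $Q\subset X^*$, and $\sum_n2^{-n}|f_n(x)|$, for $f_n\in B_{X^*}$.

A sequence $(v_n)$ is a *convex block sequence* of $(u_n)$ if $v_n\in\operatorname{conv}\{u_k:k\ge n\}$ for all $n$. This relation is transitive.

We use the Eberlein–Šmulian theorem in the following form: a set that is not relatively weakly compact has a countable subset with the same property. For this and the other standard facts on Banach spaces, see [9].

## 3. Simultaneous nonattainment

In this section $A$ is a nonempty set and $\sigma(u)=\sup_Au$ for $u\in\ell^\infty(A)$. The function $\sigma$ is convex, positively homogeneous, monotone, and $1$-Lipschitz.

James's construction makes one convex function almost minimal at each step. We need to do this for many functions at once, which the following lemma permits.

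**Lemma 3.1.** *Let $(u_n)$ be a sequence in a vector space, let $\psi_1,\dots,\psi_r$ be bounded convex functions on its convex hull, and let $\varepsilon>0$. There is a convex block sequence $(v_n)$ such that each $\psi_i$ has oscillation at most $\varepsilon$ on $\operatorname{conv}\{v_n:n\ge1\}$.*

*Proof.* The conclusion passes to further convex block sequences, so it suffices to treat one function $\psi$. The numbers
$$m_n=\inf\psi(\operatorname{conv}\{u_k:k\ge n\})$$
increase to a finite limit $m$. Choose $N$ with $m_N>m-\varepsilon/2$, and choose $v_n\in\operatorname{conv}\{u_k:k\ge n+N\}$ with $\psi(v_n)<m+\varepsilon/2$. On $\operatorname{conv}\{v_n\}$ we then have $m_N\le\psi<m+\varepsilon/2$. □

The next lemma is a uniform version of the main estimate in the proof of Simons's inequality [15].

**Lemma 3.2.** *Let $\Phi\subset\ell^\infty(A)$ be totally bounded, and let $(u_n)$ be a bounded sequence in $\ell^\infty(A)$ such that*
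$$\sigma(\varphi+u)\ge\sigma(\varphi)+1\qquad(\varphi\in\Phi,\ u\in\operatorname{conv}\{u_n\}).$$
*There is a convex block sequence $(h_n)$ of $(u_n)$ such that, with $t_n=\sum_{i>n}2^{-i}h_i$,*
$$\sigma(\varphi+t_0)-\sigma(\varphi+t_0-t_n)\ge2^{-n-1}\qquad(\varphi\in\Phi,\ n\ge0).\tag{3.1}$$

*Proof.* We define sequences $u^{(n)}=(u^{(n)}_k)_k$ and vectors $h_n$ by induction, starting with $u^{(0)}=(u_k)$. Put $s_0=0$ and $s_n=\sum_{i=1}^n2^{-i}h_i$.

Given $u^{(n)}$ and $s_n$, consider the convex functions
$$h\longmapsto\sigma(\varphi+s_n+2^{-n}h),\qquad\varphi\in\Phi.$$
Apply Lemma 3.1, with $\varepsilon=2\cdot4^{-n-2}$, to those for which $\varphi$ belongs to a fixed finite $4^{-n-2}$-net of $\Phi$. We obtain a convex block sequence $u^{(n+1)}$ of $u^{(n)}$ such that all these functions, for all $\varphi\in\Phi$, have oscillation at most $4^{-n-1}$ on
$$D_{n+1}=\operatorname{conv}\{u^{(n+1)}_k:k\ge1\}.$$
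Set $h_{n+1}=u^{(n+1)}_{n+1}$. Then $(h_n)$ is a convex block sequence of $(u_n)$.

The sets $D_n$ decrease, so both $h_{n+1}$ and $2^nt_n$ belong to the closure of $D_{n+1}$. Since $s_n+t_n=t_0$, it follows that
$$\sigma(\varphi+s_n+2^{-n}h_{n+1})\le\sigma(\varphi+t_0)+4^{-n-1}.$$
Fix $\varphi\in\Phi$ and put $a_n=\sigma(\varphi+t_0)-\sigma(\varphi+s_n)$. The vector $s_{n+1}$ is the midpoint of $s_n$ and $s_n+2^{-n}h_{n+1}$. Convexity of $\sigma$ therefore gives $2a_{n+1}\ge a_n-4^{-n-1}$, that is,
$$2^{n+1}a_{n+1}\ge2^na_n-2^{-n-2}.$$
By hypothesis $a_0\ge1$, because $t_0$ lies in the closed convex hull of $(u_n)$. Hence $2^na_n\ge1/2$ for all $n$, which is (3.1). □

The following lemma is due to Pryce [14]. We recall its proof.

**Lemma 3.3.** *Let $F\subset\ell^\infty(A)$ be separable. Every bounded sequence in $\ell^\infty(A)$ has a subsequence whose pointwise lower and upper limits $l$ and $L$ satisfy $\sigma(v-l)=\sigma(v-L)$ for all $v\in F$.*

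*Proof.* Denote the sequence by $(g_n)$. Let $(v_j)$ be dense in $F$, with each term repeated infinitely often. Starting from $N_0=\mathbb N$, define infinite sets $N_j\subset N_{j-1}$ as follows. Let $l_j=\liminf_{n\in N_{j-1}}g_n$, and choose $x_j\in A$ with
$$(v_j-l_j)(x_j)>\sigma(v_j-l_j)-1/j.$$
Then choose $N_j$ so that $g_n(x_j)\to l_j(x_j)$ along $N_j$.

For a diagonal subsequence, $l\ge l_j$ and $L(x_j)=l_j(x_j)$. Thus
$$\sigma(v_j-l)\ge\sigma(v_j-L)>\sigma(v_j-l)-1/j.$$
Repetition and density give the assertion. □

**Theorem 3.4.** *Let $A\subset X$ be bounded and not relatively weakly compact, and let $\Phi\subset\ell^\infty(A)$ be nonempty and totally bounded. There exists $g\in X^*$ such that none of the functions $\varphi+g$, $\varphi\in\Phi$, attains its supremum on $A$.*

*Proof.* Choose a countable set $A_0\subset A$ that is not relatively weakly compact. Its weak* closure in $X^{**}$ contains a point $z\notin X$. Put $b=\sup_{\varphi\in\Phi}\|\varphi\|_\infty$.

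Let $Y_n$ be the span of the first $n$ elements of $A_0$. As $Y_n$ is finite dimensional, the norm of $z$ on $Y_n^\perp$ equals $d(z,Y_n)$, which is at least $d(z,X)>0$. Hence there is a bounded sequence $(g_n)$ in $X^*$ with
$$g_n\in Y_n^\perp,\qquad z(g_n)=2b+1.$$
Inside $\sigma$ we identify functionals with their restrictions to $A$. Let $F$ be the closed linear span of $\Phi$ and the $g_n$ in $\ell^\infty(A)$. It is separable, so we may pass to the subsequence given by Lemma 3.3. Denote its lower and upper limits on $A$ by $l$ and $L$.

Let $p$ be a weak* cluster point of $(g_n)$. It vanishes on $A_0$, so $z(p)=0$. Every $u\in\operatorname{conv}\{g_n-p\}$ thus satisfies $\sigma(u)\ge z(u)=2b+1$. Consequently
$$\sigma(\varphi+u)\ge b+1\ge\sigma(\varphi)+1\qquad(\varphi\in\Phi).$$
By Lemma 3.2, there is a convex block sequence $(f_n)$ of $(g_n)$ such that (3.1) holds with
$$t_n=2^{-n}(r_n-p),\qquad\text{where}\quad r_n=\sum_{i>n}2^{n-i}f_i\in X^*.$$

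Let $q$ be a weak* cluster point of the bounded sequence $(r_n)$, and set $g=r_0-q$. Both $p$ and $q$ lie between $l$ and $L$ on $A$. The choice of the subsequence, together with the monotonicity and homogeneity of $\sigma$, gives
$$\sigma(v-\lambda p)=\sigma(v-\lambda q)\qquad(v\in F,\ \lambda\ge0).$$
We may therefore replace $p$ by $q$ in both terms of (3.1), obtaining
$$\sigma(\varphi+g)-\sigma\bigl(\varphi+g-2^{-n}(r_n-q)\bigr)\ge2^{-n-1}\qquad(\varphi\in\Phi,\ n\ge0).$$

If $\varphi+g$ attains its supremum at $x\in A$, the left-hand side is at most $2^{-n}(r_n-q)(x)$. Hence $r_n(x)\ge q(x)+1/2$ for every $n$. This is impossible, since $q$ is a weak* cluster point of $(r_n)$. □

## 4. Maximal points and weak compactness

We apply Theorem 3.4 to a family of perturbations indexed by the points of the set itself. This is the reason why no convexity is needed.

**Theorem 4.1.** *Let $A\subset X$ be a set that is not relatively weakly compact, and let $\rho$ be a compact seminorm on $X$. There exists $g\in X^*$ such that, for every $x\in A$, some $y\in A$ satisfies*
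$$g(y-x)>\rho(y-x).\tag{4.1}$$

*Proof.* Suppose first that $A$ is bounded. For $x,y\in A$, put $\varphi_x(y)=-\rho(y-x)$. Since $\|\varphi_x-\varphi_{x'}\|_\infty\le\rho(x-x')$, the family $\{\varphi_x:x\in A\}$ is totally bounded. Take $g$ from Theorem 3.4. The function $\varphi_x+g$ does not attain its supremum at $x$, which gives (4.1).

Now let $A$ be unbounded, and take $y_n\in A$ with $\|y_n\|\to\infty$. It suffices to find $g$ with
$$\sup_n\,(g(y_n)-\rho(y_n))=+\infty,$$
for then (4.1) follows from the triangle inequality.

If the sequence $y_n/(1+\rho(y_n))$ is unbounded, the uniform boundedness principle gives a functional $g$ that is unbounded above on it. This $g$ has the required property.

Otherwise $\rho(y_n)\to\infty$, and we may assume that the vectors $w_n=y_n/\rho(y_n)$ are defined and bounded. By compactness of $\rho$, we can pass to a subsequence with $\rho(w_n-w_1)\le1/3$ for all $n$. The Hahn–Banach theorem provides $f\in X^*$ with $|f|\le\rho$ and $f(w_1)=1$. Then $f(w_n)\ge2/3$, and $g=3f$ satisfies $g(y_n)-\rho(y_n)\ge\rho(y_n)\to\infty$. □

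*Remark 4.2.* In a nonreflexive space, no noncompact continuous seminorm $\rho$ satisfies the conclusion of Theorem 4.1 for all such sets $A$. Take a bounded, uniformly $\rho$-separated sequence $(x_n)$ and a bounded sequence $(z_n)$ that is not relatively weakly compact. For small $\varepsilon>0$, both $\{x_n\}$ and $\{x_n+\varepsilon z_n\}$ are $\delta$-separated for $\rho$, with some $\delta>0$. At least one of these sets, say $A$, is not relatively weakly compact. For any $g$, no $y\in A$ satisfies (4.1) when $g(x)>\sup_Ag-\delta$.

**Theorem 4.3.** *Let $A\subset X$ be countably separated and not relatively weakly compact. There is an ordering cone $K$ with nonempty interior such that*
$$\operatorname{WMax}(A,K)=\operatorname{Max}(A,K)=\emptyset.$$
*Moreover, some $g\in X^*$ is strictly positive on $K\setminus\{0\}$.*

*Proof.* Let $Z$ be the closed span of $A$, and let $(f_n)\subset B_{X^*}$ separate the points of $Z$. Apply Theorem 4.1 to $\rho(x)=\sum_n2^{-n}|f_n(x)|$, and define
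$$K=\{x\in X:g(x)\ge\rho(x)+d(x,Z)\}.$$
The right-hand side of the inequality is a continuous norm on $X$. Hence $K$ is an ordering cone, and $g>0$ on $K\setminus\{0\}$.

Given $x\in A$, choose $y\in A$ as in (4.1). Since $y-x\in Z$, this vector satisfies the defining inequality strictly. Thus $y-x\in\operatorname{int}K$, and $x$ is not weakly maximal. □

In particular, the cone in Theorem 4.3 has a base, as is assumed throughout [6]. We can now state the converse of Proposition 2.2.

**Theorem 4.4.** *Let $A$ be a nonempty weakly closed subset of $X$. The following statements are equivalent:*

(i) *$A$ is weakly compact.*

(ii) *$A$ has the domination property for every ordering cone.*

*If $A$ is countably separated, in particular if $X$ is separable, they are also equivalent to each of the following:*

(iii) *$\operatorname{Max}(A,K)\ne\emptyset$ for every ordering cone $K$.*

(iv) *$\operatorname{WMax}(A,K)\ne\emptyset$ for every ordering cone $K$ with nonempty interior.*

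*Proof.* Proposition 2.2 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) are immediate. For countably separated sets, Theorem 4.3 gives (iv)⇒(i).

It remains to prove (ii)⇒(i) in general. If (i) fails, there is a separable closed subspace $Y$ such that $A\cap Y$ is not relatively weakly compact. Theorem 4.3, applied in $Y$, gives an ordering cone $K\subset Y$ with $\operatorname{Max}(A\cap Y,K)=\emptyset$. Take $x\in A\cap Y$. Every point of $A\cap(x+K)$ lies in $A\cap Y$, and so is not maximal in $A$. Thus (ii) fails. □

**Corollary 4.5.** *A separable Banach space is reflexive if and only if its unit ball has a maximal point for every ordering cone.*

Theorem 4.1 also has a consequence for linear multiobjective problems, which requires no separability.

**Corollary 4.6.** *Let $A\subset X$ be a set that is not relatively weakly compact, and let $Q\subset X^*$ be nonempty and norm compact. There is $g\in X^*$ such that, for each $x\in A$, some $y\in A$ satisfies $(g+f)(y)>(g+f)(x)$ for all $f\in Q$.*

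*Proof.* Apply Theorem 4.1 to $\rho(x)=\max_{f\in Q}|f(x)|$. □

Thus one common linear perturbation of any finite list of continuous linear criteria removes all weakly efficient solutions in $A$. The case $Q=\{0\}$ is James's theorem.

## 5. Strictly maximal points without weak compactness

We now show that (iii) does not imply (i) in Theorem 4.4 for general Banach spaces. Strict maximality will come from the following observation, which extends [6, Theorem 6.1(ii)] from strongly exposed points to compact faces.

**Lemma 5.1.** *Let $K$ be an ordering cone, let $f\in K^*$, and let $P$ be a nonempty compact subset of $C\subset X$ on which $f$ equals $M=\sup_Cf$. Suppose that $d(x_n,P)\to0$ whenever $x_n\in C$ and $f(x_n)\to M$. Then*
$$\emptyset\ne\operatorname{Max}(P,K)\subset\operatorname{StMax}(C,K).$$

*Proof.* Nonemptiness follows from Proposition 2.2. Let $x\in\operatorname{Max}(P,K)$, and suppose that $x_n\in C$ and $d(x_n-x,K)\to0$. Since $f\in K^*$, we have $\liminf f(x_n)\ge f(x)=M$. Hence $d(x_n,P)\to0$. The sequence $(x_n)$ is therefore relatively compact, and all its cluster points lie in $P\cap(x+K)=\{x\}$. □

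We need two published results.

**(AL)** If $X$ contains a nonseparable weakly compact set, there are nonzero vectors $e_\gamma\in B_X$, $\gamma<\omega_1$, such that $\{\gamma:|f(e_\gamma)|\ge\varepsilon\}$ is finite for all $f\in X^*$ and $\varepsilon>0$.

This follows from the theorem of Amir and Lindenstrauss [1] (see also [9]). The closed span of the set has a Markushevich basis which, together with $0$, is weakly compact. The basis is uncountable, and $0$ is its only weak accumulation point.

**(T)** There is a map $c$ from the two-element subsets of $\omega_1$ to $\mathbb N$ that takes every value on the two-element subsets of each uncountable set (Todorčević [16]).

**Theorem 5.2.** *Suppose that $X$ is not reflexive and contains a nonseparable weakly compact set. There is a closed, bounded, convex, and symmetric set $C\subset X$ that is not weakly compact and satisfies $\operatorname{StMax}(C,K)\ne\emptyset$ for every ordering cone $K$.*

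*Proof.* Fix $(e_\gamma)$ and $c$ as above. Let $Y$ be a separable nonreflexive closed subspace of $X$, and let $(y_k)$ be dense in $B_Y$. Let $E$ be the set of all vectors
$$x=\theta_0\,y_{c(\{\gamma_i,\gamma_j\})}+\sum_{l=1}^{n-1}3^{-l}\theta_le_{\gamma_l}+2\cdot3^{-n}\theta_ne_{\gamma_n},\tag{5.1}$$
where $1\le i<j\le n$, the ordinals $\gamma_1,\dots,\gamma_n<\omega_1$ are distinct, and $\theta_0,\dots,\theta_n\in\{-1,1\}$. Let $C$ be the closed convex hull of $E$.

The set $C$ is symmetric and contained in $2B_X$. Averaging over $\theta_1,\dots,\theta_n$ shows that $C$ contains every $y_k$, because $c$ is onto. Hence $B_Y\subset C$, and $C$ is not weakly compact.

For $f\in X^*$, let $q_1\ge q_2\ge\cdots$ be the nonincreasing rearrangement of $(|f(e_\gamma)|)_{\gamma<\omega_1}$, and put
$$\beta(f)=\|f|_Y\|+\sum_{l=1}^\infty3^{-l}q_l.$$

*Step 1. If $f\in K^*$ and $\sup_Ef>\beta(f)$, then $\operatorname{StMax}(C,K)\neq\emptyset$.*

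The weights $3^{-1},\dots,3^{-(n-1)},2\cdot3^{-n}$ are decreasing. By the rearrangement inequality, the vector (5.1) satisfies
$$f(x)\le\beta(f)+2\cdot3^{-n}\min_{l\le n}|f(e_{\gamma_l})|.$$
If $f(x)\ge\beta(f)+\mu$ with $\mu>0$, it follows that $3^n\le2\|f\|/\mu$ and that $|f(e_{\gamma_l})|\ge\mu$ for all $l\le n$. By (AL), only finitely many $x\in E$ satisfy these conditions.

Consequently $M=\sup_Ef$ is attained on a nonempty finite set $E_0\subset E$, and $f\le M-\delta$ on $E\setminus E_0$ for some $\delta>0$. Put $P=\operatorname{conv}E_0$. If a convex combination $x$ of points of $E$ gives total weight $\lambda$ to $E\setminus E_0$, then $f(x)\le M-\lambda\delta$ and $d(x,P)\le4\lambda$. By continuity,
$$d(x,P)\le\frac4\delta\,(M-f(x))\qquad(x\in C).\tag{5.2}$$
Lemma 5.1 now applies.

*Step 2. For every ordering cone $K$, some $f\in K^*$ satisfies $\sup_Ef>\beta(f)$.*

Since $K^*$ separates points, we can choose $f_\gamma\in K^*$ with $f_\gamma(e_\gamma)\ne0$ for each $\gamma<\omega_1$. There are a rational $\varepsilon>0$, an integer $m$, and an uncountable set $\Gamma\subset\omega_1$ such that, for every $\gamma\in\Gamma$,
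$$|f_\gamma(e_\gamma)|\ge6\varepsilon,\qquad\#\{\alpha:|f_\gamma(e_\alpha)|\ge\varepsilon\}\le m.$$
Put $\eta=3^{-2m}\varepsilon/2$. Passing to an uncountable subset of $\Gamma$, we may assume that a single index $k$ satisfies
$$f_\gamma(y_k)>\|f_\gamma|_Y\|-\eta\qquad(\gamma\in\Gamma).$$
By (T), there are distinct $\gamma,\gamma'\in\Gamma$ with $c(\{\gamma,\gamma'\})=k$.

Consider $f^t=tf_\gamma+(1-t)f_{\gamma'}$ for $0\le t\le1$. The affine function $t\mapsto f^t(e_\gamma)$ has modulus at least $6\varepsilon$ at $t=1$. If its modulus is less than $\varepsilon$ somewhere in $[0,1]$, its slope has modulus at least $5\varepsilon$. Hence the set of $t\in[0,1]$ with $|f^t(e_\gamma)|<\varepsilon$ has length at most $2/5$. The same holds for $\gamma'$. We can therefore choose $f=f^t\in K^*$ with
$$|f(e_\gamma)|\ge\varepsilon,\qquad|f(e_{\gamma'})|\ge\varepsilon.$$
By convexity of the norm, we also have $f(y_k)>\|f|_Y\|-\eta$.

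List the indices $\alpha$ with $|f(e_\alpha)|\ge\varepsilon$ as $\gamma_1,\dots,\gamma_n$, in such a way that $|f(e_{\gamma_l})|=q_l$. The list contains $\gamma$ and $\gamma'$, and $n\le2m$. Form the vector $x$ in (5.1) with the pair $\{\gamma,\gamma'\}$, with $\theta_0=1$, and with $\theta_l=\operatorname{sign}f(e_{\gamma_l})$ for $l\geq 1$. Since $\sum_{l>n}3^{-l}q_l\le3^{-n}q_n/2$, we obtain
$$f(x)=f(y_k)+\sum_{l=1}^n3^{-l}q_l+3^{-n}q_n>\beta(f)-\eta+\tfrac12\,3^{-n}q_n\ge\beta(f).$$
Steps 1 and 2 prove the theorem. □

**Corollary 5.3.** *For a weakly compactly generated Banach space $X$, the following statements are equivalent:*

(i) *Every closed bounded convex subset of $X$ that has a maximal point for every ordering cone is weakly compact.*

(ii) *$X$ is separable or reflexive.*

*Proof.* The implication (ii)⇒(i) follows from Theorem 4.4 in the separable case and is trivial in the reflexive case. If (ii) fails, a weakly compact set generating $X$ is nonseparable, and Theorem 5.2 applies. □

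Separability cannot be omitted from Corollary 4.5 either.

**Corollary 5.4.** *Let $Y$ be a separable nonreflexive Banach space. The nonreflexive space $Y\oplus\ell^2(\omega_1)$ has an equivalent norm whose unit ball has a strictly maximal point for every ordering cone.*

*Proof.* Construct $C$ from $Y$ and the unit vectors $e_\gamma$ of $H=\ell^2(\omega_1)$. The set $D=C+B_H$ is closed, since $B_H$ is weakly compact. It is bounded, convex, and symmetric, and it contains $B_Y+B_H$. Thus it is the unit ball of an equivalent norm.

The functional $f$ of Step 2 is nonzero on $H$, so it strongly exposes a point $h$ of $B_H$. By (5.2), every maximizing sequence for $f$ in $D$ approaches the compact set $P+h$. Apply Lemma 5.1. □

Our results leave undecided whether statement (i) of Corollary 5.3 holds in nonreflexive spaces whose weakly compact sets are all separable and whose dual is not weak* separable.

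## 6. Points of continuity and strict maximality

Let $C\subset X$ be closed and convex. We call $x_0\in C$ a *sequential point of continuity* if every sequence in $C$ that converges weakly to $x_0$ converges in norm. The set $C$ has the *Kadec–Klee property* if all its boundary points, relative to $X$, are of this kind.

In [6, Theorem 5.5], a cone is obtained from a perturbed sequence by means of a supporting functional. We follow that idea, but we must also treat boundary points at which no supporting functional exists.

**Proposition 6.1.** *Let $C$ be closed and convex, and let $x_0$ be a boundary point of $C$ that is not a sequential point of continuity. There is an ordering cone $K$ such that*
$$x_0\in\operatorname{Max}(C,K)\setminus\operatorname{StMax}(C,K).$$

*Proof.* Assume that $x_0=0$, and choose a weakly null sequence $(x_j)$ in $C$ with $\inf_j\|x_j\|>0$. By the Bessaga–Pełczyński selection principle, we may suppose that it is a basic sequence. We claim that, after passing to a subsequence, there are $u\in X$ and a sequence $(f_m)$ in $X^*$ with
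$$f_m(u)\ge1,\qquad|f_m(x_j)|\le4^{-j}\quad\text{for all }m,j,\qquad\lim_m\,\sup_Cf_m=0.\tag{6.1}$$

If some nonzero $f\in X^*$ is nonpositive on $C$, take $f_m=f$, choose $u$ with $f(u)=1$, and pass to a subsequence on which $|f(x_j)|\le4^{-j}$.

Suppose that there is no such $f$. Separating from $C$ a sequence of exterior points that tends to $0$, we find norm-one functionals $g_m$ with $0\le\sup_Cg_m\to0$. Every weak* cluster point of $(g_m)$ is nonpositive on $C$, and hence is zero. Thus $(g_m)$ is weak* null. Since $(x_j)$ is weakly null, we can choose terms of the two sequences alternately and relabel them so that
$$|g_m(x_j)|\le4^{-m-j},\qquad\sup_Cg_m\le4^{-m}/m\qquad\text{for all }m,j.$$
The sequence $(4^mg_m)$ is unbounded. By the uniform boundedness principle, some $u$ satisfies $4^mg_m(u)\ge1$ for infinitely many $m$. The corresponding functionals $4^mg_m$ satisfy (6.1), which proves the claim.

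Put $k_j=x_j+2\cdot4^{-j}u$. By the principle of small perturbations, $(k_j)_{j\ge J}$ is a basic sequence for large $J$. Hence the set $K$ of all convergent sums $\sum_{j\ge J}a_jk_j$ with $a_j\ge0$ is an ordering cone.

By (6.1), $f_m(k_j)\ge4^{-j}$ for all $m$ and $j$. Each nonzero $k\in K$ thus satisfies $\inf_mf_m(k)>0$, and so $k\notin C$. Therefore $0$ is maximal. It is not strictly maximal, because $d(x_j,K)\to0$ while $x_j\not\to0$. □

**Corollary 6.2.** *Let $x_0$ be a boundary point of a weakly compact convex set $C$. Then $x_0$ is strictly maximal for every ordering cone for which it is maximal if and only if it is a sequential point of continuity.*

*Proof.* Necessity is Proposition 6.1. Sufficiency is essentially known (see [2] and [7, Theorem 3.2]). Indeed, let $x_0$ be maximal and let $x_n\in C$ satisfy $d(x_n-x_0,K)\to0$. Every weak cluster point of $(x_n)$ lies in $C\cap(x_0+K)=\{x_0\}$. Thus $x_n\to x_0$ weakly, and hence in norm. □

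*Example 6.3.* Weak compactness cannot be omitted here. In $\ell^1$, ordered by $K=\ell^1_+$, let
$$C=\Bigl\{\sum_{n\ge2}\lambda_n\bigl(e_n-\tfrac1ne_1\bigr):\lambda_n\ge0,\ \sum_{n\ge2}\lambda_n\le1\Bigr\}.$$
The origin is maximal, since every other point of $C$ has a negative first coordinate. It is strongly exposed by $(0,-1,-1,\dots)$, and is therefore a sequential point of continuity. The sequence $e_n-\frac1ne_1$ shows that it is not strictly maximal. In particular, in [6, Proposition 5.7] the exposing functional should be required to belong to $K^*$, as it is in [6, Theorem 6.1].

Combining Corollary 6.2 with section 4, we obtain a characterization in which no compactness is assumed.

**Theorem 6.4.** *For a nonempty closed convex set $C\subset X$, the following statements are equivalent:*

(i) *$C\subset\operatorname{StMax}(C,K)-K$ for every ordering cone $K$.*

(ii) *$C$ is weakly compact and has the Kadec–Klee property.*

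(iii) *Either $C$ is compact, or $X$ is reflexive and $C$ is a bounded set with nonempty interior and the Kadec–Klee property.*

*If $C$ is countably separated, they are also equivalent to:*

(iv) *$\operatorname{StMax}(C,K)=\operatorname{Max}(C,K)\ne\emptyset$ for every ordering cone $K$.*

*Proof.* A maximal point is dominated only by itself, so (i) implies (iv).

Assume (i), or assume (iv) with $C$ countably separated. In either case $C$ is weakly compact by Theorem 4.4, and it has the Kadec–Klee property by Proposition 6.1. This proves (ii).

Assume (ii). By Corollary 6.2, every maximal boundary point is strictly maximal. An interior point can be maximal only for $K=\{0\}$, in which case all points are strictly maximal. Proposition 2.2 now gives (i).

It remains to compare (ii) and (iii). Under (ii), if $C$ has an interior point, then $X$ is reflexive. If it has none, all its points are boundary points. Every sequence in $C$ then has a norm convergent subsequence, so $C$ is compact. The implication (iii)⇒(ii) is immediate. □

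For $C=B_X$, condition (ii) is equivalent to Rolewicz's drop property of the norm, by a theorem of Montesinos [11]. Hence a separable Banach space has the drop property exactly when, for every ordering cone, its unit ball has maximal points and all of them are strictly maximal.
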